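# Tight Bounds for Joining Block Preserving Outerplanar Graph Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sasaki, Yamasaki, Shoudai and Uchida mine frequent block preserving outerplanar graph patterns by joining pairs of patterns into larger candidates. For patterns with at most $n$ vertices, they bound the time of one join by $O(n^5)$. We determine how far this can be improved for two nonisomorphic patterns, each having at least two blocks or bridges. If blocks have at most $\ell$ vertices, where $2\le \ell\le n$, the maximum number of nonisomorphic candidates is $\Theta(\ell+2^{\sqrt{2\log_2 n}})$. The second term is attained by unlabeled trees. The candidates can be listed, possibly with repetitions, in expected time $O(n(\ell+2^{\sqrt{2\log_2 n}}))$, which is optimal for explicit output. Three pairwise nonisomorphic such patterns share only $O(1)$ candidates. Outerplanarity is essential: planar blocks with ten vertices already allow $\Omega(n^{0.63})$ candidates for one pair.

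**Keywords.** graph mining, candidate generation, outerplanar graph, tree reconstruction.

## 1 Introduction

Molecular databases consist largely of outerplanar graphs, and several levelwise mining algorithms have been designed for them [6, 12]. Sasaki et al. [12] describe such data by *block preserving outerplanar graph patterns* (*bpo-graph patterns*), which are built from blocks, bridges and structured variables. Their algorithm obtains the candidates of each level by *joining* two frequent patterns of the previous level. Lemma 5 of [12] states that one join takes $O(n_1^2n_2^2(n_1+n_2))$ time for patterns with $n_1$ and $n_2$ vertices.

Two distinct itemsets yield at most one candidate. Two graphs may yield many, because they may share several *cores*, and a core may have automorphisms [8]. In this paper we determine the worst case for bpo-graph patterns up to a constant factor. All logarithms are binary, and we write

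$$F(n)=2^{\sqrt{2\log n}}.$$

This function grows faster than every power of $\log n$ and more slowly than every positive power of $n$. We prove the following for pairwise nonisomorphic patterns of the same level $m\ge2$ with at most $n$ vertices.

1. If blocks have at most $\ell$ vertices, where $2\le\ell\le n$, the maximum numbers of candidates and of cores of two patterns are both $\Theta(\ell+F(n))$ (Theorems 1 and 2).
2. The optimal expected time for explicitly listing the candidates, with repetitions allowed, is $\Theta(n(\ell+F(n)))$ (Theorem 3). Thus $O(n^5)$ improves to $\Theta(n^2)$ in general. For bounded blocks it improves to $n^{1+o(1)}$, but $n\,\mathrm{polylog}\,n$ is impossible even for trees.
3. Three patterns have $O(1)$ common candidates and cores, independently of $n$ and $\ell$ (Theorem 4).
4. For any fixed finite set of permitted blocks, outerplanar or not, the maximum number of candidates of a pair is either $\Theta(F(n))$ or $n^{\Omega(1)}$. We give the exact criterion, and one planar block suffices for the second case (Theorem 5). This limits the extension to planar graphs proposed in [12]; block preserving patterns over more general classes are studied in [13].

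The closest earlier work on these counts is in reconstruction theory. Levenshtein [10] showed that two distinct strings of length $n$ have at most two common subsequences of length $n-1$. Harary and Palmer [5] proved that a tree is determined by its leaf-deleted subtrees. Manvel [11] showed that, for at least seven vertices, the set of all their isomorphism types suffices. Later work includes reconstruction from specially chosen vertex-deleted subgraphs [7], and pairs of trees sharing linearly many such subgraphs when multiplicities are counted [2]. We are not aware of an earlier sublinear bound on the number of isomorphism types of leaf-deleted subtrees that two trees can share. Corollary 1 gives the tight bound. Section 7 adapts an idea of Lauri [9] for constructing many pseudosimilar endvertices.

Section 2 defines the join, and Section 3 constructs the extremal pairs. Sections 4 and 5 give the upper bound and the algorithm. Section 6 treats three patterns, and Section 7 treats general blocks.

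## 2 Patterns, Cores and Candidates

**Definition 1 (Pattern).** A *pattern* is a connected outerplanar graph with labeled vertices and edges, some of whose bridges may be *bridge variables*. We treat a bridge variable as a directed edge with a reserved label. A *unit* is a bridge or a *block*, that is, a maximal biconnected subgraph with at least three vertices. The *size* $|p|$ of a pattern is its number of units. Its *width* is the largest number of vertices in a unit.

A pattern of size $k$ corresponds to a $k$-block tree pattern of [12]. The enumeration algorithm there puts a terminal variable at every vertex, so we leave these variables implicit. Isomorphic patterns are regarded as equal.

**Definition 2 (Core and candidate).** A pattern $r$ is a *child* of $p$, and $p$ is a *parent* of $r$, if $r$ is obtained by adding a unit that shares exactly one vertex with $p$. A parent and its child are *adjacent*, or *neighbors*. For distinct $p,q$ of the same size, a *core* is a common parent and a *candidate* is a common child. We write $N(p,q)$ for the set of common neighbors, and use the same notation for three patterns.

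The join of [12] deletes a terminal unit from each of $p$ and $q$, identifies the remainders, and attaches both units again. We allow every choice of units and of identification, and both directions of a bridge variable. The results are then exactly the candidates. Indeed, a common child yields $p$ and $q$ by deleting two different units, and deleting both gives the common remainder. Our lower bounds use no bridge variables.

> **Join Problem**
> **Input:** Distinct patterns $p,q$ of the same size $m\ge2$.
> **Output:** A list of explicitly written patterns that contains all candidates of $p,q$ and nothing else. Repetitions are allowed.

We exclude $m=1$, where two single blocks may be glued at any pair of equally labeled vertices.

A *marked* pattern has a distinguished vertex or unit, which must be preserved by isomorphisms and by the parent relation. A pattern marked at a vertex is *rooted*. A rooted pattern is a *branch* if its root lies in exactly one unit.

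A pattern marked at a unit $B$ is written $B(x)$. Here $x=(x_i)$ is the *tuple* of rooted patterns hanging at the *positions* $i\in V(B)$. The entries of $x$ carry the vertex labels. Let $\Gamma$ be the group of automorphisms of $B$ that preserve edge labels and directions. Then $B(x)=B(y)$ if and only if $y\in\Gamma x$.

An outerplanar block has a unique Hamiltonian cycle, so $|\Gamma|\le2|V(B)|$. The rotations in $\Gamma$ form an abelian subgroup $\Gamma_0$ of index at most two, which acts freely on positions. For a bridge we put $\Gamma_0=\Gamma$.

We also write $B(x)$ for a branch with a given root label. In this case the positions are the non-root vertices of the root unit $B$, and $\Gamma$ consists of the automorphisms fixing the root. Hence $|\Gamma|\le2$.

Let $d(x,y)$ be the number of positions where $x$ and $y$ differ. Let $x[i\leftarrow W]$ be $x$ with its $i$-th entry replaced by $W$. Two tuples are *adjacent* if they differ at exactly one position and their entries there are adjacent. Among patterns of the form $B(\cdot)$, the common neighbors of $B(x)$ and $B(y)$ are the $B(r)$ with $r$ adjacent to $x$ and to a member of $\Gamma y$. The next lemma is immediate.

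**Lemma 1.** *Let a tuple $r$ be adjacent to distinct tuples $x$ and $y$. Then $d(x,y)\le2$. If $x,y$ differ only at $i$, then $r=x[i\leftarrow W]$ with $W\in N(x_i,y_i)$. If they differ at two positions $i,j$, then their entries are adjacent at both, and $r$ is $x[i\leftarrow y_i]$ or $x[j\leftarrow y_j]$.*

## 3 Pairs of Patterns with Many Candidates

The following construction turns each core of a pair into both a core and a candidate of a larger pair. It does the same with each candidate.

**Lemma 2.** *For every $h\ge1$ and $n\ge2^{(h+2)^2/2}$, there are two distinct unlabeled trees with $n$ vertices, at least $2^h$ cores and at least $2^h$ candidates.*

*Proof.* We write multisets additively. For a multiset $M$ of rooted trees, let $\langle M\rangle$ be the tree with a new root joined by an edge to the root of each member.

Let $X_0$ and $Y_0$ be the three-vertex path rooted at its middle and at an end, respectively. A single edge is a common parent. The tree $Y_0$ with an extra leaf at its root is a common child. Let $M_0$ consist of these two trees, and define

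$$X_{h+1}=\langle M_h+X_h\rangle,\qquad Y_{h+1}=\langle M_h+Y_h\rangle,$$

$$M_{h+1}=\{\langle M_h+W\rangle,\ \langle M_h-W+X_h+Y_h\rangle \mid W\in M_h\}.$$

Suppose that $X_h\ne Y_h$ and that $M_h$ consists of $2^h$ common parents and $2^h$ common children of them. Clearly $X_{h+1}\ne Y_{h+1}$, and $\langle M_h+W\rangle$ is adjacent to both. The tree $\langle M_h-W+X_h+Y_h\rangle$ arises from $X_{h+1}$ by changing $W$ into $Y_h$, and from $Y_{h+1}$ by changing $W$ into $X_h$. So it is also adjacent to both.

For each $W$, one of these two trees is a parent and the other is a child. All the displayed multisets are different. Hence $M_{h+1}$ consists of $2^{h+1}$ common parents and $2^{h+1}$ common children.

Let $n_h$ be the number of vertices of $X_h$. The members of $M_h$ have $n_h$ vertices on average. Therefore

$$n_{h+1}=1+(2^{h+1}+1)n_h\le2^{h+2}n_h,\qquad n_h\le3\cdot2^{h(h+3)/2}\le2^{(h+2)^2/2}.$$

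Add $n-n_h$ leaves at the roots of $X_h$, $Y_h$ and all members of $M_h$. This preserves adjacency and distinctness as rooted trees. Each resulting tree has at least $3n_{h-1}$ vertices, and deleting its root leaves components with at most $n_{h-1}+1<3n_{h-1}/2$ vertices. The root is thus the unique centroid, so the trees remain distinct when roots are forgotten. ∎

**Lemma 3.** *For $n\ge23$ and $4\le\ell\le n$, there are two distinct patterns of equal size, with width at most $\ell$ and between $n/2$ and $n$ vertices, that have at least $\ell/12$ candidates. There is also such a pair with at least $\ell/12$ cores.*

*Proof.* Let $b=\min(\ell,\lfloor(n-2)/4\rfloor)$, so that $b\ge\max(4,\ell/6)$. Take a cycle of length $b$, and attach to each vertex one triangle and $\lfloor(n-2)/b\rfloor-3\ge1$ pendant edges.

Form $p$ by adding one more pendant edge at a cycle vertex, and $q$ by adding one more triangle instead. Adding both, at distance $0,1,\dots,\lfloor b/2\rfloor$ along the cycle, gives distinct candidates. For cores, delete a pendant edge and a triangle instead of adding them. ∎

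**Theorem 1.** *For $n\ge23$ and $2\le\ell\le n$, some instance of the Join Problem with width at most $\ell$ and between $n/2$ and $n$ vertices per pattern has $\Omega(\ell+F(n))$ candidates. The same holds for cores.*

*Proof.* Lemma 2 with $h=\lfloor\sqrt{2\log n}\rfloor-2$ gives at least $F(n)/8$ cores and candidates. If $\ell\ge4$, take the better of this pair and the appropriate pair of Lemma 3. ∎

Frequency pruning need not remove any of these candidates. Let $G$ be obtained by joining one vertex of each candidate to a new vertex. Terminal variables absorb the rest of $G$, so $p$, $q$ and all these candidates match $G$.

## 4 Upper Bound for Rooted Patterns

Let $X,Y$ be distinct rooted patterns of size $m$. If their root labels differ, then $N(X,Y)$ is empty. This covers $m=0$. If $m=1$, the only possible common neighbors are the one-vertex pattern and the union of $X$ and $Y$ at their roots. Thus

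$$|N(X,Y)|\le2\quad\text{for }m\le1.\tag{1}$$

Let $m\ge2$. For a rooted pattern $R$ of size at most $m+1$, let $\beta(R)$ be the multiset of branches at its root, padded to $m+1$ members with copies of the one-vertex pattern having its root label. The root label and $\beta(R)$ determine $R$. Passing to a neighbor replaces one member of $\beta(R)$ by an adjacent one.

**Definition 3 (Close pair).** Distinct rooted patterns $X,Y$ of size $m\ge2$ with the same root label are *close* in either of the following cases.

(a) Neither is a branch, and $\beta(Y)$ arises from $\beta(X)$ by replacing one member. We then put $\mu=\beta$.

(b) Both are branches and can be written $B(x)$, $B(y)$ with $d(x,y)=1$. We then let $\mu(B(r))$ be the multiset of entries of $r$.

In both cases $\mu(X)=M+X'$ and $\mu(Y)=M+Y'$, where $X'\ne Y'$ and $|X'|=|Y'|<m$.

The next lemma shows that the two operations of Lemma 2 are the only way for common neighbors to multiply.

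**Lemma 4.** *Let $X\ne Y$ have size $m\ge2$. If they are not close, then $|N(X,Y)|\le4$. If they are close, then $\mu$ is defined and injective on $N(X,Y)$, and each of its values has the form*

$$M+W\qquad\text{or}\qquad M-W+X'+Y'\tag{2}$$

*with $W\in N(X',Y')$. In the second form, $W$ occurs in $M$.*

*Proof.* We may assume that $N(X,Y)$ is nonempty, so the root labels agree.

Suppose first that $X,Y$ are not both branches. For $R\in N(X,Y)$, write

$$\beta(R)=\beta(X)-A+A'=\beta(Y)-C+C',$$

where $A,A'$ are adjacent and so are $C,C'$. Then

$$\beta(X)-\beta(Y)=A+C'-A'-C\ne0.$$

If no terms cancel, the pair is not close, and the left side determines $(A,A')$ up to four choices.

Otherwise the left side is $X'-Y'$ for distinct $X',Y'$ of equal size. Neither $X$ nor $Y$ is a branch, since otherwise this size would be $m$ and both would be branches. So the pair is close. The cancellation is $A'=C'=W$ or $A=C=W$, and these give the two forms in (2).

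Now suppose that both are branches. Adding a unit at the root of $X$ gives a pattern whose only parent that is a branch is $X$, because $m\ge2$. Hence every common neighbor is a branch, with the same root unit $B$ as $X$ and $Y$. Write $X=B(x)$ and $Y=B(y)$. If the pair is not close, Lemma 1 gives at most $2|\Gamma|\le4$ common neighbors.

If it is close, let $x,y$ differ only at $i$. The tuples adjacent to $x$ and $y$ are the $x[i\leftarrow W]$ with $W\in N(X',Y')$. Further common neighbors require $\Gamma=\{1,\sigma\}$ with $\sigma x\ne x$, $\sigma y\ne y$ and $d(x,\sigma y)\le2$.

Under these conditions, $x$ and $\sigma y$ differ somewhere in $\{i,\sigma i\}$, since their multisets of entries there differ. Any other position $j$ with $x_j\ne x_{\sigma j}$ would give two more differences, so there is none. As $\sigma$ fixes neither $x$ nor $y$, it follows that $\sigma i\ne i$ and that $W=x_{\sigma i}$ differs from $X'$ and $Y'$.

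At the positions $(i,\sigma i)$, the tuples $x$ and $\sigma y$ now read $(X',W)$ and $(W,Y')$. By Lemma 1, a tuple adjacent to both exists only if $W\in N(X',Y')$, and it reads $(W,W)$ or $(X',Y')$. The first is already counted. The second is a single additional neighbor, of the second form in (2). Its multiset contains more copies of $X'$ than any multiset of the first form, so $\mu$ is injective. ∎

For a close pair, put $c=|N(X,Y)|$, $c'=|N(X',Y')|$ and $m'=|X'|$. Let $s$ be the number of members of $N(X',Y')$ that occur in $M$. Each has size at least $m'-1$, so $m\ge m'+s(m'-1)$. With Lemma 4, this gives

$$c\le c'+s,\qquad s\le c',\qquad m-1\ge(1+s)(m'-1).\tag{3}$$

For $a\ge4$, define $\Phi_a(c)=2^{(\log(c/a))^2/2}$ if $c\ge a$, and $\Phi_a(c)=1$ otherwise. This function is nondecreasing.

**Lemma 5.** *If $0\le s\le\max(c,a)$, then $\Phi_a(c+s)\le(1+4s/a)\,\Phi_a(c)$.*

*Proof.* Replacing $c$ by $\max(c,a)$, we may assume $c\ge a$. Put $u=\log(1+s/c)$, so that $0\le u\le\min(1,2s/c)$. By Bernoulli's inequality,

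$$\frac{\Phi_a(c+s)}{\Phi_a(c)}=\Bigl(\frac{\sqrt{c(c+s)}}{a}\Bigr)^{u}\le\Bigl(\frac{2c}{a}\Bigr)^{u}\le1+\frac{2uc}{a}\le1+\frac{4s}{a}.\qquad∎$$

**Lemma 6.** *Distinct rooted patterns of size $m\ge1$ have at most $4F(m)$ common neighbors.*

*Proof.* By (1), it suffices to prove $\Phi_4(c)\le m-1$ for $m\ge2$. We use induction on $m$. If the pair is not close, or is close with $m'\le1$, then $c\le4$ by Lemma 4, (1) and (3). Otherwise, Lemma 5 and (3) give

$$\Phi_4(c)\le(1+s)\Phi_4(c')\le(1+s)(m'-1)\le m-1.\qquad∎$$

## 5 Upper Bound and Join Algorithm for BPO-Graph Patterns

Let $\tau(p)$ be the tree whose nodes are the vertices and units of $p$, with each unit joined to its vertices. The *weight* of a set of nodes is the number of units in it. A node $z$ is *central* if every component of $\tau(p)-z$ has weight at most $(|p|+1)/2$.

**Lemma 7.** *A pattern of size $m\ge2$ has at most five central nodes. Moreover, every pattern $r$ can be marked so that, for each neighbor $p$ of size at least two, the marked $r$ is adjacent to $p$ marked at some central node.*

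*Proof.* A vertex lying in only one unit is not central. There are at most $2m-1$ other nodes, which settles $m\le3$.

Let $m\ge4$. For a central node $z$ and another node $y$, consider the nodes outside the component of $\tau(p)-z$ that contains $y$. This set has weight at least $(m-1)/2$. Three central nodes not on a common path would give three disjoint such sets, with $y$ their median, and hence $m\le3$. So the central nodes lie on a path with central ends. If these ends are distinct, they give two disjoint such sets, leaving weight at most one for the interior of the path. Vertices and units alternate, so the path has at most five nodes.

For the second claim, mark a weighted centroid $z$ of $\tau(r)$, so that every component of $\tau(r)-z$ has weight at most $|r|/2$. In a child $p$, the weights are at most $|r|/2+1=(|p|+1)/2$. If $p$ is a parent, then $|r|\ge3$. Removing any one of the nodes absent from $\tau(p)$ leaves a component of weight at least $|r|-1>|r|/2$. So $z$ survives in $p$, where the weights are at most $|r|/2=(|p|+1)/2$. ∎

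It remains to control rotations of a marked unit. We identify a tuple $x$ with $\sum_i(i,x_i)$ in the free abelian group on pairs consisting of a position and a rooted pattern. The group $\Gamma_0$ acts linearly on this group.

**Lemma 8.** *Suppose that a $\Gamma_0$-orbit contains at least three tuples at distance one from $x$. Then any of these tuples is mapped to any other by an element of $\Gamma_0$ fixing $x$.*

*Proof.* Let $y_1$, $y_2=gy_1$ and $y_3=hy_1$ be three distinct such tuples. They have the same multiset of entries. Hence $y_k=x+e(i_k)$ for distinct positions $i_1,i_2,i_3$, where $e(i)=(i,Y)-(i,X)$ for fixed $X\ne Y$. The identity $(h-1)(g-1)y_1=(g-1)(h-1)y_1$ becomes

$$e(hi_2)+e(gi_1)+e(i_3)=e(gi_3)+e(hi_1)+e(i_2).$$

Thus $i_2\in\{hi_2,gi_1,i_3\}$. The action is free and $h\ne1$, so $i_2=gi_1$. Therefore $gx=y_2-e(gi_1)=x$. ∎

**Theorem 2.** *Distinct patterns of size $m\ge2$ and width at most $\ell$ have at most $100\ell+400F(m)$ cores and candidates in total.*

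*Proof.* By Lemma 7, it suffices to bound the common neighbors by $4\ell+16F(m)$ for each of at most 25 pairs of central marks. For vertex marks, apply Lemma 6.

For unit marks, write the patterns as $B(x)$ and $B(y)$. By Lemma 1, the at most $2\ell$ members of $\Gamma y$ at distance two from $x$ contribute at most two neighbors each.

The set $\Gamma y$ consists of at most two $\Gamma_0$-orbits. From each, select two tuples at distance one from $x$, or all such tuples if there are fewer. By Lemma 8, the unselected tuples at distance one contribute nothing new. Each selected tuple contributes at most $4F(m)$ neighbors, by Lemmas 1 and 6. ∎

For the algorithm we use a RAM on which labels fit in a word. Hashing provides a dictionary whose expected access time is linear in the key length.

**Theorem 3.** *For patterns with at most $n$ vertices and width at most $\ell$, where $2\le\ell\le n$, the Join Problem is solvable in expected time $O(n(\ell+F(n)))$. Every algorithm needs $\Omega(n(\ell+F(n)))$ time in the worst case.*

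*Proof.* The lower bound is the output length on the instances of Theorem 1. For the upper bound, we process each pair of central marks as follows.

*Naming.* We give integer names to isomorphism types of rooted patterns, as in the tree isomorphism algorithm of [1]. The key of a non-branch is its root label and the sorted list of names of its branches. The key of a branch lists the labels, directions, diagonals and entry names of its root unit, starting at the root. For a block, we follow the Hamiltonian cycle in the direction that gives the smaller key.

All branches and entries at all depths of the two marked inputs are named bottom-up in $O(n\log n)$ expected time. Along any descending chain of these subpatterns, the keys have total length $O(n)$.

*Adjacency.* To test whether one such subpattern is a parent of another, first compare their sizes and root labels. This decides the question if the smaller one has a single vertex. Otherwise, their tuples must differ in one entry under some alignment, if both are branches, or else their padded multisets of branches must differ in one member. The differing pair is determined by the multisets, and we recurse on it. With the padding left implicit, the test takes $O(n)$ time.

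*Rooted pairs.* To compute $N(X,Y)$, pass from $(X,Y)$ to $(X',Y')$ as long as the pair is close. For the last pair, the proofs of (1) and Lemma 4 list at most four possible neighbors, which we check by adjacency tests.

Then return up the chain. In case (a), every multiset in (2) for which $W$ is a branch or a single vertex gives a common neighbor. In case (b), we form all $x[i\leftarrow W]$ and check the conditions for the one additional tuple. Each new neighbor is named in time linear in the key length of the current $X$. There are $O(F(n))$ of them per step by Lemma 6, so the total time is $O(nF(n))$.

*Unit marks.* We try all rotations and reflections in $O(\ell^2)$ time. Each tuple at distance two requires two adjacency tests. The at most four tuples selected in the proof of Theorem 2 require one rooted computation each.

Finally we write out the neighbors of size $m+1$. There are $O(\ell+F(n))$ of them, each with at most $2n$ vertices. Since $\log n=O(F(n))$, the bound follows. ∎

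## 6 Candidates Common to Three Patterns

Both terms of Theorem 2 disappear when a third pattern is given.

**Lemma 9.** *Three distinct rooted patterns $X,Y,Z$ of equal size have at most four common neighbors.*

*Proof.* We use induction on the size. By (1) and Lemma 4, we may assume that all three pairs are close. They then have the same type (a) or (b), and so the same $\mu$.

Write $\mu(X)-\mu(Y)=A-A'$ and $\mu(X)-\mu(Z)=C-C'$. Since $\mu(Y)$ and $\mu(Z)$ also differ in exactly one member, exactly one of $A=C$ and $A'=C'$ holds. Hence

$$\mu(X)=K+\varepsilon X',\qquad\mu(Y)=K+\varepsilon Y',\qquad\mu(Z)=K+\varepsilon Z'$$

for a multiset $K$, a sign $\varepsilon=\pm1$, and distinct $X',Y',Z'$ of equal, smaller size.

Let $R\in N(X,Y,Z)$. For either sign, (2) says that $\mu(R)$ is $K+\varepsilon W$ or $K+\varepsilon(X'+Y'-W)$, with $W\in N(X',Y')$. Also, $\mu(R)-\mu(Z)$ is the difference of two adjacent patterns. This excludes the second form, since nothing cancels in $X'+Y'-W-Z'$. In the first form it makes $W$ adjacent to $Z'$. By injectivity of $\mu$, we get $|N(X,Y,Z)|\le|N(X',Y',Z')|$. ∎

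The next proof follows a principle known from string matching: many approximate alignments force near-periodicity [3].

**Lemma 10.** *Given three distinct $\Gamma_0$-orbits of tuples, at most 296 orbits contain a tuple adjacent to a member of each.*

*Proof.* From each orbit to be counted, choose a tuple $r$ and three adjacent *witnesses*, one in each given orbit. We may apply a group element to $r$ and its witnesses simultaneously. So we take the first witness to be a fixed tuple $x$. We take the second from a fixed set of orbit representatives for the stabilizer of $x$.

Suppose first that the witnesses are pairwise at distance one. Then they all differ at the same position $i$. Lemma 8 leaves at most two choices of $i$. The three entries at $i$ are determined by the multisets of entries of the given orbits. By Lemmas 1 and 9, this case accounts for at most eight orbits.

Otherwise two witnesses are at distance two. By symmetry, it suffices to show that this happens for the first two witnesses in at most 96 cases. Let $g_1y,\dots,g_ty$ be the distinct second witnesses that occur in these cases, with $g_1=1$. Each serves at most two tuples $r$ by Lemma 1. Assume for a contradiction that $t\ge49$, and let $r_a$ be a chosen tuple served by $g_ay$.

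*Step 1: finding a periodic tuple.* The *support* of a vector is the set of positions where it is nonzero. Its *atoms* are its restrictions to single positions of its support. The vectors $v_a=g_ay-x$ are distinct and have two atoms each, say $v_a=e_a+e'_a$. Put $g=g_2$ and

$$P=(g-1)y=v_2-v_1,\qquad Q=-(g-1)x=gv_1-v_2.$$

Both are nonzero, by the choice of representatives. Both have between two and four atoms, since tuples with the same multiset of entries cannot differ at exactly one position. Commutativity gives

$$ge_a-e_a+ge'_a-e'_a=g_aP+Q.\tag{4}$$

As the action is free, the supports of $g_aP$ and $Q$ are disjoint for all but at most 16 indices $a$. When they are disjoint, the right side of (4) has at least four atoms. So the four terms on the left lie at distinct positions, two of them form $Q$, and the other two form $g_aP$.

Suppose that $Q$ takes one term from $e_a$ and one from $e'_a$. Each atom $\alpha$ of $Q$ then identifies an atom of $v_a$ as $g^{-1}\alpha$ or $-\alpha$. This is possible for at most four indices.

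For the remaining indices, at least 29 in number, we can name the atoms so that $Q=ge_a-e_a$ and $g_aP=ge'_a-e'_a$. Then $-e_a$ is one of the two atoms of $Q$, and $-g_a^{-1}e'_a$ is one of the two atoms of $P$. Hence at least eight indices have the same pair $(e,f)=(e_a,g_a^{-1}e'_a)$. For these indices,

$$w:=x+e=g_a(y-f).$$

Thus the stabilizer $H$ of the tuple $w$ has at least eight elements. By Lemma 1, $r_a$ is $w$ or $w-e+g_af$. At most one $r_a$ equals $w$, so $r_a=w-e+g_af$ for all $a$ in a set $I$ of at least seven indices.

*Step 2: using the third orbit.* For $a\in I$, write the third witness as $h_az$, with $z$ fixed. The tuples $h_a^{-1}w$ are $H$-invariant and lie within distance three of $z$. Distinct $H$-invariant tuples differ in at least $|H|>6$ positions. So all the $h_a^{-1}w$ equal one tuple $w'$.

Let $i$ and $j$ be the positions of $e$ and $f$. The tuple $r_a$ differs from $w$ exactly at $i$ and $g_aj$. If $h_az$ agreed with $w$ at either position, it would equal $g_ay$ or $x$, because $d(h_az,r_a)=1$. This is impossible, as the three orbits are distinct.

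Therefore $(h_a^{-1}i,\,h_a^{-1}g_aj)$ is an ordered pair of distinct positions where $z$ and $w'$ differ. There are at most six such pairs. By freeness, each determines $h_a$ and then $g_a$. Hence $|I|\le6$, a contradiction. ∎

**Theorem 4.** *There is an absolute constant $C$ such that any three distinct patterns of the same size $m\ge2$ have at most $C$ common parents and children.*

*Proof.* Lemma 7 leaves at most $5^3$ triples of marks. For vertex marks, apply Lemma 9. For unit marks, each of the three $\Gamma$-orbits splits into at most two $\Gamma_0$-orbits, so at most eight applications of Lemma 10 suffice. ∎

**Corollary 1.** *Let $\rho(n)$ be the least number such that any $\rho(n)$ pairwise nonisomorphic trees are leaf-deleted subtrees of at most one $n$-vertex tree, up to isomorphism. Then $\rho(n)=\Theta(2^{\sqrt{2\log n}})$. Any three pairwise nonisomorphic leaf-deleted subtrees already determine a tree up to $O(1)$ possibilities.*

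*Proof.* The number $\rho(n)-1$ is the maximum number of cores of two distinct $n$-vertex trees. Apply Lemma 2 and Theorems 2 and 4. ∎

## 7 Patterns with General Blocks

Fix a finite set $\mathcal B$ of biconnected edge-labeled graphs. In Definition 1, replace outerplanarity by the requirement that every block belongs to $\mathcal B$, ignoring vertex labels. Let $J_{\mathcal B}(n)$ be the maximum number of candidates of two distinct such patterns of equal size $m\ge2$ with at most $n$ vertices.

**Definition 4 (Twist).** Let $v$ be a vertex of a block $B$, and let $\Gamma$ be the group of automorphisms of $B$ fixing $v$. A *twist* consists of a tuple $x$ of arbitrary symbols on $V(B)-\{v\}$, positions $i,j$ with $x_i=x_j=\xi$, and a symbol $\eta\ne\xi$, such that:

1. $x[i\leftarrow\eta]$ and $x[j\leftarrow\eta]$ lie in the same $\Gamma$-orbit;
2. no element of $\Gamma$ fixing $x$ maps $i$ to $j$.

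Its *order* is the number of entries of $x$ equal to $\xi$ or $\eta$.

For example, take the wheel with hub $v$ and rim $0,\dots,8$. Let $x=(\xi,1,2,\xi,1,2,\eta,1,2)$, $i=0$ and $j=3$. The two replacements differ by a rotation. An automorphism fixing $x$ fixes positions 6 and 7, so it is the identity. This planar block therefore has a twist of order three.

**Theorem 5.** *If no member of $\mathcal B$ has a twist, then $J_{\mathcal B}(n)=\Theta(F(n))$. If some member has a twist of order $k$, then $J_{\mathcal B}(n)=\Omega(n^{1/\log k})$. The constants depend on $\mathcal B$. In particular, two unlabeled planar patterns of width ten can have $\Omega(n^{\log_3 2})$ candidates.*

*Proof.* Suppose that $B$ has a twist of order $k$; necessarily $k\ge2$. We iterate it, in the manner of Lauri's construction [9]. Start with $X_0,Y_0$ and their common child from the proof of Lemma 2. Replace the symbols other than $\xi,\eta$ by distinct fixed paths with at least four edges, rooted at an end. Substitute $X_h$ for $\xi$ and $Y_h$ for $\eta$, call the resulting tuple $x^h$, and put

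$$X_{h+1}=B(x^h),\qquad Y_{h+1}=B(x^h[i\leftarrow Y_h]).$$

These branches are distinct, as their multisets of entries differ.

For each common child $W$ of $X_h,Y_h$ constructed so far, both $B(x^h[i\leftarrow W])$ and $B(x^h[j\leftarrow W])$ are common children of the new pair, by condition 1. Since $W$ is not an entry of $x^h$, different choices of $W$ give different children. An isomorphism between the two children for the same $W$ would map $i$ to $j$ and fix $x^h$, contrary to condition 2.

Thus $X_h,Y_h$ have at least $2^h$ common children. Their number of vertices satisfies $n_{h+1}=kn_h+O(1)$, so $n_h=O(k^h)$. Attach $n_h+1$ pendant edges at the roots of the pair and of these children. The root becomes the unique vertex of maximum degree and can be forgotten. This gives $J_{\mathcal B}(n)=\Omega(n^{1/\log k})$.

Now suppose that there is no twist. Trees give the lower bound. For the upper bound, let $\ell$ bound the width and put $K=2\,\ell!$. In Section 4, outerplanarity was used only through $|\Gamma|\le2$ for pairs of branches, so we reconsider that case. Two branches that are not close have at most $K$ common neighbors.

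Let $B(x),B(y)$ be close, differing at $i$. Every member of $\Gamma y$ at distance one from $x$ has the form $x[j\leftarrow Y']$ with $x_j=X'$. As there is no twist, some element fixing $x$ maps $i$ to $j$. These members therefore contribute at most $c'=|N(X',Y')|$ common neighbors in total.

The members at distance two contribute at most $K$ more. Suppose that one of them contributes. Comparing multisets shows that, at the two differing positions, it reads $(W,Y')$ where $x$ reads $(X',W)$. Lemma 1 gives $W\in N(X',Y')$, so $m-1\ge2(m'-1)$. Hence either $c\le c'$, or both $c\le c'+K$ and $m-1\ge2(m'-1)$.

Take $a=4K$. Lemma 5 gives $\Phi_a(c'+K)\le2\Phi_a(c')$, and also $\Phi_a(c'+s)\le(1+s)\Phi_a(c')$ for $s\le c'$. Pairs that are not close, or have $m'\le1$, satisfy $c\le a$. The induction of Lemma 6 now yields $\Phi_a(c)\le m-1$ for $m\ge2$, and so $c\le aF(m)$.

Finally, Lemma 7 does not use outerplanarity, and a marked unit has at most $\ell!$ automorphisms. By Lemma 1, $J_{\mathcal B}(n)=O(F(n))$. ∎

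## 8 Conclusion and Future Works

We have determined, up to constant factors, the number of candidates and the time needed to join two distinct bpo-graph patterns of size at least two. Long cycles account for the term $\ell$, and repeated conversion between cores and candidates accounts for the term $2^{\sqrt{2\log n}}$. A third pattern removes both effects, whereas one planar block with a twist makes the number of candidates polynomial.

Our bounds concern a single join of distinct patterns. They do not cover the join of a pattern with itself, or the cost of testing frequency. Two further questions remain. The first is whether $\log_3 2$ is the largest exponent attainable with planar blocks of bounded size. The second is to find a tight bound on the number of candidates in a whole level, as Geerts et al. [4] did for itemsets.
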